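# Reachable states and minimal control time for a membrane with strong viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** The strongly viscous membrane equation is considered in a bounded domain of any dimension, with an unconstrained control acting on an arbitrary set of positive measure. We determine the closure, in the energy space, of the set of states reachable at a given time from any state of finite energy. This closure is convex and is described by explicit linear inequalities. For the unloaded membrane we obtain the sharp minimal time of approximate controllability between two states, although the linearized equation is approximately controllable in every time. For smooth states and control regions the minimal time is an isoperimetric ratio. We also identify the limit of the optimal terminal states for a terminal cost as the weight of the control tends to zero. The description of the closure holds for every bounded Lipschitz stress, and can fail for an unbounded one.

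**Key words:** Membrane with strong viscosity; Reachable set; Approximate controllability; Minimal time; Cheeger constant; Optimal control

## 1 Introduction

The height $y$ of a membrane subject to surface tension and strong viscosity is governed by

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta\frac{\partial y}{\partial t}=f,\qquad \mu>0. \tag{1.1}$$

Smooth solutions were studied by Kobayashi, Pecher and Shibata [12], and weak solutions by Hwang and Nakagiri [11]. In [10] the latter authors add a control to (1.1) and derive necessary optimality conditions for quadratic costs. Such conditions do not tell how close to a desired state the membrane can be brought. For this one has to know the reachable set.

The closest earlier results concern the linear equation $y_{tt}-\Delta y-\mu\Delta y_t=0$. Rosier and Rouchon [16] showed that in one dimension, with a boundary control, it is approximately but not spectrally controllable. Martin, Rosier and Rouchon [13] and Chaves-Silva, Rosier and Zuazua [2] obtained null controllability by moving the control region. For the heat equation, approximate controllability survives globally Lipschitz nonlinearities of lower order (Fabre, Puel and Zuazua [7]). For undamped quasilinear waves, Yao [17] proved controllability near and between equilibria under geometric conditions. We know of no earlier description of the states reachable by (1.1).

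In this paper we determine the closure of the reachable set. To state the result in its simplest form, let $\omega$ be a subset of positive measure of a bounded domain $\Omega\subset\mathbf R^n$, and consider

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta\frac{\partial y}{\partial t}=1_\omega v \tag{1.2}$$

with the Dirichlet condition, initial state $(y_0,y_1)\in H^1_0(\Omega)\times L^2(\Omega)$ and controls $v\in L^2((0,T)\times\omega)$. We prove that $(z_0,z_1)$ is a limit in $H_0^1(\Omega)\times L^2(\Omega)$ of states reachable at time $T$ if and only if

$$\int_\Omega(y_1-z_1)\psi\,dx+\mu\int_\Omega\nabla(y_0-z_0)\cdot\nabla\psi\,dx\le T\int_\Omega|\nabla\psi|\,dx \tag{1.3}$$

for all $\psi\in H_0^1(\Omega)$ vanishing on $\omega$ (Theorem 3.1). No smallness is assumed, and there is no geometric condition on $\omega$. The theorem allows a load, any bounded Lipschitz stress, and any time-independent controller that acts on every eigenfunction of the Laplacian. The last hypothesis is necessary.

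Condition (1.3) gives the minimal control time exactly (Theorem 3.3). For example, suppose that the uncontrolled region $D$ is Lipschitz. A flat membrane with uniform velocity $\gamma$ can be brought arbitrarily close to rest at time $T$ if and only if $T\ge|\gamma|/\mathrm{Ch}(D)$, where $\mathrm{Ch}(D)$ is the Cheeger constant. We also find the static loads under which every state can be approached in large time (Theorem 3.4). For a terminal cost in the energy norm, we show that the nonconvex optimal control problem has a convex limit as the weight of the control vanishes (Theorem 3.5).

The necessity of (1.3) is immediate, since the stress has modulus at most one. The point is that nothing else obstructs the control, although the stress outside $\omega$ is determined by the state. We show that the controlled trajectories of the viscous part of the equation are dense for convergence *in measure* with respect to time. They are enormous on short time intervals, but a bounded stress does not notice this. The stress thus becomes a second control, acting on all of $\Omega$. The use of large excursions recalls Coron's return method [5], and the combination of fast controls with convexification recalls Agrachev and Sarychev [1]. The splitting into a heat equation and an ordinary differential equation is classical in viscoelasticity (Pego [15]; see also [2]).

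Our results concern approximate controllability, together with exact control of finitely many functionals of the terminal state. We give no bound on the controls or on the intermediate slopes. Section 4 shows that the boundedness of the stress cannot simply be dropped.

## 2 Preliminaries

Let $\Omega\subset\mathbf R^n$, $n\ge1$, be bounded, open and connected, and let $T>0$. Put $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $V'=H^{-1}(\Omega)$. As in [10], $(\cdot,\cdot)$ and $|\cdot|$ are the scalar product and norm of $H$, the norm of $V$ is $\|\phi\|=|\nabla\phi|$, and $\langle\cdot,\cdot\rangle$ is the duality between $V'$ and $V$. Let $A=-\Delta:V\to V'$. Its distinct eigenvalues are $0<\lambda_1<\lambda_2<\cdots$, with eigenprojections $P_j$. The state space and the solution space are

$$X=V\times H,\qquad W(0,T)=\{y:\ y,y'\in L^2(0,T;V),\ y''\in L^2(0,T;V')\}.$$

For $y\in W(0,T)$ we write $\bar y=(y,y')$. This function belongs to $C([0,T];X)$.

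Consider first the linear equation

$$Y''+\mu AY'=g,\qquad g\in L^2(0,T;V'). \tag{2.1}$$

It is the heat equation for $Y'$. Hence it has a unique solution in $W(0,T)$ for each initial state in $X$ (see [6]), and

$$\|\bar Y(t)\|_X^2\le C\Big(\|\bar Y(0)\|_X^2+\int_0^t\|g\|_{V'}^2\,ds\Big),\qquad 0\le t\le T, \tag{2.2}$$

with $C=C(\mu,T)$. For $z=(z_0,z_1)\in X$ define $m(z)=z_1+\mu Az_0\in V'$. Then

$$\langle m(z),\psi\rangle=(z,(\mu\psi,\psi))_X\qquad(\psi\in V), \tag{2.3}$$

and solutions of (2.1) satisfy

$$m(\bar Y(t))=m(\bar Y(0))+\int_0^tg\,ds. \tag{2.4}$$

Now let $G:\mathbf R^n\to\mathbf R^n$ be Lipschitz. The membrane corresponds to $G(p)=p/\sqrt{1+|p|^2}$. A weak solution is a function $y\in W(0,T)$ such that

$$y''+\mu Ay'=\operatorname{div}G(\nabla y)+f\quad\text{in }L^2(0,T;V'),\qquad \bar y(0)=z^0. \tag{2.5}$$

For the membrane the following result is due to Hwang and Nakagiri [11].

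**Theorem 2.1** *For $z^0\in X$ and $f\in L^2(0,T;V')$, problem (2.5) has a unique weak solution. The solutions $y_a,y_b$ with the same initial state and forces $f_a,f_b$ satisfy*

$$\sup_{0\le t\le T}\|\bar y_a(t)-\bar y_b(t)\|_X\le C\|f_a-f_b\|_{L^2(0,T;V')}, \tag{2.6}$$

*where $C$ depends only on $\mu$, $T$ and the Lipschitz constant of $G$.*

**Proof.** For $\phi\in L^2(0,T;V)$ let $Y_\phi$ be the solution of

$$Y_\phi''+\mu AY_\phi'=\operatorname{div}G(\nabla\phi)+f,\qquad \bar Y_\phi(0)=z^0. \tag{2.7}$$

By (2.2), $\|\bar Y_\phi(t)-\bar Y_{\tilde\phi}(t)\|_X^2\le C\int_0^t\|\phi-\tilde\phi\|^2ds$. So some iterate of $\phi\mapsto Y_\phi$ is a contraction of $C([0,T];V)$. Estimate (2.6) follows from (2.2) and Gronwall's inequality. ∎

## 3 Reachable states

Throughout this section $G$ is **bounded and Lipschitz**. No monotonicity is assumed. We set

$$h(\xi)=\sup_{p\in\mathbf R^n}G(p)\cdot\xi .$$

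For the membrane, $h(\xi)=|\xi|$.

Let $U$ be a Hilbert space, $B\in\mathcal L(U,H)$ and $\mathcal U=L^2(0,T;U)$. Fix $z^0\in X$ and $f\in L^2(0,T;V')$. For $v\in\mathcal U$ let $y(v)$ be the weak solution of

$$y''+\mu Ay'=\operatorname{div}G(\nabla y)+f+Bv,\qquad\bar y(0)=z^0. \tag{3.1}$$

The terminal state and the reachable set are

$$S(v)=\bar y(v;T),\qquad\mathcal R_T=\{S(v):v\in\mathcal U\}.$$

We shall use Fattorini's condition [8]:

$$B^*e\ne0\quad\text{for every eigenfunction }e\text{ of }A. \tag{3.2}$$

It holds for $U=L^2(\omega)$ and $Bv=1_\omega v$ whenever $\omega$ has positive measure, because eigenfunctions are analytic in $\Omega$. If the eigenvalues are simple, it also holds for a single scalar control $Bv=vb$, provided that $b$ is orthogonal to no eigenfunction.

Define

$$N=\{\psi\in V:B^*\psi=0\},\qquad M(z)=m(z^0)-m(z)+\int_0^Tf\,dt,$$

and the closed convex set

$$\mathcal K_T=\Big\{z\in X:\ \langle M(z),\psi\rangle\le T\int_\Omega h(\nabla\psi)\,dx\ \text{ for all }\psi\in N\Big\}. \tag{3.3}$$

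Let $Z=\{(\mu\psi,\psi):\psi\in N\}$, a closed subspace of $X$, and let $\pi$ be the orthogonal projection onto $Z$. By (2.3), $Z^\perp$ consists of the states $z$ for which $m(z)$ vanishes on $N$. In particular $\mathcal K_T+Z^\perp=\mathcal K_T$, and

$$(e,-\mu\lambda e)\in Z^\perp\quad\text{whenever }Ae=\lambda e. \tag{3.4}$$

Finally, let $Lv$ be the solution of (2.1) with $g=Bv$ and zero initial state.

**Lemma 3.1** *Assume (3.2), and let $0\le a<b\le T$. The states $\overline{Lv}(b)$, with $v$ vanishing outside $(a,b)$, form a dense subspace of $Z^\perp$.*

**Proof.** Let $Y=Lv$. We have

$$Y'(b)=\int_a^be^{-\mu(b-t)A}Bv\,dt,\qquad \mu AY(b)=\int_a^bBv\,dt-Y'(b).$$

Hence, for $(\xi,\eta)\in X$ and $\zeta=\eta-\mu^{-1}\xi$,

$$(\bar Y(b),(\xi,\eta))_X=\int_a^b\big(v(t),\,B^*[\mu^{-1}\xi+e^{-\mu(b-t)A}\zeta]\big)_U\,dt.$$

This vanishes for all $v$ if and only if

$$\mu^{-1}B^*\xi+\sum_je^{-\mu\lambda_js}B^*P_j\zeta=0$$

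for $0<s<b-a$, and then by analyticity for all $s>0$. Letting $s\to\infty$ we get $B^*\xi=0$, and then successively $B^*P_j\zeta=0$ for every $j$. By (3.2), $\zeta=0$. So the orthogonal complement of the subspace in question is exactly $Z$. ∎

The next lemma is the key step. Convergence in measure on $(0,T)$, with values in $V$, is described by

$$\rho(u)=\int_0^T\min\{1,\|u(t)\|\}\,dt.$$

The functional $\rho$ is subadditive, and $\rho(cu)\le\max\{1,|c|\}\rho(u)$ for $c\in\mathbf R$.

**Lemma 3.2** *Assume (3.2). For every $u\in L^2(0,T;V)$, $z\in Z^\perp$ and $\delta>0$ there is $v\in\mathcal U$ such that*

$$\rho(Lv-u)<\delta,\qquad\|\overline{Lv}(T)-z\|_X<\delta.$$

**Proof.** Let $\mathcal D$ be the set of $u\in L^2(0,T;V)$ with $\inf_v\rho(Lv-u)=0$. It is a linear subspace. It is closed, since $\rho(u)\le\sqrt T\,\|u\|_{L^2(0,T;V)}$.

Let $Ae=\lambda e$ and $0<a<T$. We claim that $\mathcal D$ contains

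$$u_{a,e}(t)=1_{(a,T)}(t)\,e^{-\mu\lambda(t-a)}\,e.$$

Let $0<\tau<a$. By Lemma 3.1 and (3.4), there is a control $v$ vanishing outside $(a-\tau,a)$ such that $\overline{Lv}(a)$ is within $\tau$ of $(e,-\mu\lambda e)$. On $(0,a-\tau)$ both $Lv$ and $u_{a,e}$ vanish. On $(a,T)$ both solve (2.1) with $g=0$, so $\|Lv-u_{a,e}\|\le C\tau$ there, by (2.2). Thus

$$\rho(Lv-u_{a,e})\le\tau+CT\tau,$$

however large $Lv$ may be on $(a-\tau,a)$. This proves the claim.

If $w\in L^2(0,T;V)$ is orthogonal to every $u_{a,e}$, then $\int_a^Te^{-\mu\lambda t}(w(t),e)_V\,dt=0$ for all $a$ and $e$. Hence $w=0$, and so $\mathcal D=L^2(0,T;V)$.

Now choose $v_1$ with $\rho(Lv_1-u)<\delta/2$. By Lemma 3.1, $z-\overline{Lv_1}(T)\in Z^\perp$. The same lemma gives $v_2$, vanishing outside an interval $(T-\tau,T)$ with $\tau<\delta/2$, such that $\overline{Lv_2}(T)$ is within $\delta$ of this state. Since $\rho(Lv_2)\le\tau$, the control $v=v_1+v_2$ has both properties. ∎

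**Lemma 3.3** *For every $\xi\in L^1(\Omega;\mathbf R^n)$,*

$$\sup_{\phi\in V}\int_\Omega G(\nabla\phi)\cdot\xi\,dx=\int_\Omega h(\xi)\,dx.$$

**Proof.** The inequality $\le$ is clear. Since $G$ is bounded, both sides are Lipschitz functions of $\xi\in L^1$. So we may assume that $\xi=\sum_i\xi_i1_{Q_i}$, with constant vectors $\xi_i$ and finitely many disjoint open cubes $Q_i\subset\Omega$. Given $\delta>0$, choose $p_i$ with $G(p_i)\cdot\xi_i>h(\xi_i)-\delta$. Put

$$\phi(x)=\sum_i\chi_i(x)\,p_i\cdot x,$$

where $\chi_i\in C_c^\infty(Q_i)$ equals $1$ on a concentric smaller cube. On that cube $\nabla\phi=p_i$. As $G$ is bounded, the contribution of the rest of $Q_i$ tends to zero with its measure. ∎

**Theorem 3.1** *Let $G$ be bounded and Lipschitz, and let $T>0$, $z^0\in X$ and $f\in L^2(0,T;V')$. Then $\mathcal R_T\subset\mathcal K_T$. The closure of $\mathcal R_T$ in $X$ is equal to $\mathcal K_T$ if and only if (3.2) holds.*

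**Proof.** *Step 1. The inclusion.* For $\psi\in N$, (2.4) gives

$$\langle M(S(v)),\psi\rangle=\int_0^T\!\!\int_\Omega G(\nabla y(v))\cdot\nabla\psi\,dx\,dt\le T\int_\Omega h(\nabla\psi)\,dx.$$

*Step 2. Necessity of (3.2).* Suppose that $Ae=\lambda e$, $e\neq0$ and $B^*e=0$. The function $\alpha=(y'(v),e)$ satisfies

$$\alpha'+\mu\lambda\alpha=\langle\operatorname{div}G(\nabla y(v))+f,e\rangle.$$

The right side is bounded in $L^2(0,T)$ independently of $v$. So $(z_1,e)$ is bounded on $\mathcal R_T$. By (3.4) it is unbounded on $\mathcal K_T$, and equality fails.

In the remaining steps we assume (3.2) and fix $z\in\mathcal K_T$.

*Step 3. Choice of the stress.* Let $Y_\phi$ be given by (2.7). By (2.4),

$$\langle M(\bar Y_\phi(T)),\psi\rangle=\int_0^T\!\!\int_\Omega G(\nabla\phi)\cdot\nabla\psi\,dx\,dt\qquad(\psi\in V). \tag{3.5}$$

By (2.3) and (3.5), $\pi\bar Y_\phi(T)$ depends on $\phi$ only through $\int_0^TG(\nabla\phi)\,dt$, and this dependence is affine.

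Let $\phi_0,\dots,\phi_k$ be step functions from $(0,T)$ to $V$, and let $\theta_i\ge0$ with $\sum\theta_i=1$. Divide $(0,T)$ into consecutive intervals of lengths $\theta_iT$. Let $\phi^\theta$ be the step function which on the $i$-th interval is $\phi_i$, rescaled in time. Then

$$\pi\bar Y_{\phi^\theta}(T)=\sum_i\theta_i\,\pi\bar Y_{\phi_i}(T). \tag{3.6}$$

Thus the set $\mathcal E=\{\pi\bar Y_\phi(T):\phi\text{ a step function}\}$ is convex. Moreover, by (3.5) and Lemma 3.3,

$$\sup_{\phi\ \mathrm{step}}\langle M(\bar Y_\phi(T)),\psi\rangle=T\int_\Omega h(\nabla\psi)\,dx. \tag{3.7}$$

If $\pi z$ were not in the closure of $\mathcal E$, separation in $Z$ would give $\psi\in N$ for which $\langle M(z),\psi\rangle$ exceeds the supremum (3.7). This contradicts $z\in\mathcal K_T$. Hence for every $\delta\in(0,1)$ there is a step function $\phi$ with

$$\|\pi(z-\bar Y_\phi(T))\|_X<\delta. \tag{3.8}$$

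*Step 4. Choice of the control.* Apply Lemma 3.2 to the function $\phi-Y_\phi$ and the state $(I-\pi)(z-\bar Y_\phi(T))$. We obtain $v$ such that $Y=Y_\phi+Lv$ satisfies

$$\rho(Y-\phi)<\delta,\qquad\|\bar Y(T)-z\|_X<2\delta. \tag{3.9}$$

The function $Y$ has initial state $z^0$ and solves

$$Y''+\mu AY'=\operatorname{div}G(\nabla Y)+f+Bv+r,\qquad r=\operatorname{div}\big(G(\nabla\phi)-G(\nabla Y)\big).$$

Since $G$ is both bounded and Lipschitz,

$$\|r(t)\|_{V'}\le C\min\{1,\|Y(t)-\phi(t)\|\}.$$

Therefore $\|r\|^2_{L^2(0,T;V')}\le C\rho(Y-\phi)$, and (2.6) yields

$$\|S(v)-\bar Y(T)\|_X\le C\rho(Y-\phi)^{1/2}. \tag{3.10}$$

The constant is independent of $\phi$ and $v$. By (3.9) and (3.10), $\|S(v)-z\|_X\le2\delta+C\sqrt\delta$. Since $\delta$ is arbitrary, the theorem is proved. ∎

Finitely many functionals of the terminal state can be prescribed exactly at the same time. For semilinear heat equations this property was studied by Zuazua [18].

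**Theorem 3.2** *Assume (3.2) and the hypotheses of Theorem 3.1. Let $\Pi\in\mathcal L(X,\mathbf R^k)$ and $z\in\mathcal K_T$, and suppose that $\Pi z$ is an interior point of $\Pi\mathcal K_T$. For every $\varepsilon>0$ there is $v\in\mathcal U$ with*

$$\|S(v)-z\|_X<\varepsilon,\qquad\Pi S(v)=\Pi z.$$

**Proof.** Choose $z^{(0)},\dots,z^{(k)}\in\mathcal K_T$ whose images under $\Pi$ are the vertices of a simplex $\Sigma$ with $\Pi z$ in its interior. Contracting these points toward $z$, we may assume that $\|z^{(i)}-z\|_X<\varepsilon/2$. For $\theta$ in the standard $k$-simplex put $z^\theta=\sum\theta_iz^{(i)}$.

Given $\delta\in(0,1)$, choose step functions $\phi_i$ satisfying (3.8) for $z^{(i)}$. By (3.6), $\phi^\theta$ satisfies (3.8) for $z^\theta$. So for each $\theta$ there is a control for which (3.9) holds with $\phi^\theta$ and $z^\theta$. The map $\theta\mapsto\phi^\theta$ is continuous into $L^2(0,T;V)$, so the same control works for all nearby $\theta$.

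Combine finitely many of these controls by a subordinate partition of unity having at most $k+1$ nonzero terms at each point. This gives a continuous family $v^\theta$. Since $L$ is linear, $Y^\theta=Y_{\phi^\theta}+Lv^\theta$ satisfies

$$\rho(Y^\theta-\phi^\theta)<(k+1)\delta,\qquad\|\bar Y^\theta(T)-z^\theta\|_X<2\delta.$$

By (3.10), $\|S(v^\theta)-z^\theta\|_X\le C\sqrt\delta$ uniformly in $\theta$. For small $\delta$, the continuous map

$$\Pi z^\theta\longmapsto\Pi z+\Pi\big(z^\theta-S(v^\theta)\big)$$

sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, and there $\Pi S(v^\theta)=\Pi z$. If also $C\sqrt\delta<\varepsilon/2$, this control has both properties. ∎

### 3.1 Case of the membrane

In this subsection $G(p)=p/\sqrt{1+|p|^2}$. For $z^0,z\in X$ define

$$T_*(z^0,z)=\sup_{\psi\in N\setminus\{0\}}\frac{\langle m(z^0)-m(z),\psi\rangle}{\int_\Omega|\nabla\psi|\,dx}\in[0,\infty], \tag{3.11}$$

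with $T_*=0$ if $N=\{0\}$.

**Theorem 3.3** *Assume (3.2), and let $f=0$ and $T>0$.*

(i) *The state $z$ belongs to the closure of $\mathcal R_T$ if and only if $T\ge T_*(z^0,z)$. If $T>T_*(z^0,z)$, any finite number of continuous linear functionals of $z$ can in addition be attained exactly.*

(ii) *Let $D\subset\Omega$ be a nonempty open set with Lipschitz boundary such that $\omega=\Omega\setminus\overline D$ is nonempty, and let $Bv=1_\omega v$. Suppose that the restriction of $m(z^0)-m(z)$ to $D$ is a locally integrable function $w$. Then*

$$T_*(z^0,z)=\sup_E\frac{\big|\int_Ew\,dx\big|}{\operatorname{Per}(E)}, \tag{3.12}$$

*where $E$ ranges over the nonempty smooth open sets with $\overline E\subset D$.*

**Proof.** (i) The first assertion is Theorem 3.1. For the second, we may assume that $\Pi$ maps $X$ onto $\mathbf R^k$. Let

$$\mathcal B=\Big\{\zeta\in X:\ |\langle m(\zeta),\psi\rangle|\le\int_\Omega|\nabla\psi|\,dx\ \text{ for all }\psi\in N\Big\}.$$

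Then $z+(T-T_*)\mathcal B\subset\mathcal K_T$. By the Poincaré inequality in $L^1$, $\mathcal B$ contains a positive multiple of every pair of functions in $C_c^\infty(\Omega)$. So $\Pi\mathcal B$ is a symmetric convex set spanning $\mathbf R^k$, and is therefore a neighbourhood of $0$. Theorem 3.2 applies.

(ii) Here $N=H_0^1(D)$, and the supremum in (3.11) may be taken over $C_c^\infty(D)$. Let $\beta$ be the right side of (3.12). For $\psi\in C_c^\infty(D)$, Sard's theorem and the coarea formula give

$$\int_Dw\psi\,dx=\int_0^\infty\Big(\int_{\{\psi>s\}}w\,dx-\int_{\{\psi<-s\}}w\,dx\Big)ds\le\beta\int_D|\nabla\psi|\,dx.$$

Hence $T_*\le\beta$. The reverse inequality follows by taking for $\psi$ mollifications of $\pm1_E$. ∎

In the setting of (ii), take $z^0=(0,\gamma)$ with a constant $\gamma$, and $z=0$. Then, for every $\mu>0$,

$$T_*=\frac{|\gamma|}{\mathrm{Ch}(D)},\qquad\mathrm{Ch}(D)=\inf_E\frac{\operatorname{Per}(E)}{|E|},$$

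where $\mathrm{Ch}(D)$ is the constant of Cheeger [3]. For a disc of radius $R$ controlled on the concentric disc of radius $r$, this is $T_*=|\gamma|(R-r)/2$. Indeed, the field $(R-r)^{-1}(1-Rr/|x|^2)x$ has modulus at most one on the annulus $D$, and its divergence is $2/(R-r)=\operatorname{Per}(D)/|D|$.

**Remark 3.1** The minimal time is a nonlinear effect. Under (3.2), the linearized equation $y''+\mu Ay'+Ay=Bv$ is approximately controllable in every time, by the following standard argument.

By duality it suffices to consider a free solution $\psi$, with data $(\psi_0,\psi_1)\in X$, such that $B^*\psi'=0$ on $(0,T)$. The semigroup is analytic [4], so $B^*\psi'=0$ for all $t>0$. The Laplace transform of $B^*\psi'$ is

$$\sum_j\frac{sB^*P_j\psi_1-\lambda_jB^*P_j\psi_0}{s^2+\mu\lambda_js+\lambda_j}.$$

It is meromorphic in $\mathbf C\setminus\{-1/\mu\}$, and no two denominators have a common zero. So every term vanishes, and $\psi=0$ by (3.2).

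**Remark 3.2** Under (3.2), the displacement alone, or the velocity alone, can be steered approximately to any value in any time. This follows from Theorem 3.1 and (3.4). A waiting time appears only when both are prescribed.

**Theorem 3.4** *Assume (3.2), and let $f\in V'$ be independent of time. For any $z^0\in X$, the set $\bigcup_{T>0}\mathcal R_T$ is dense in $X$ if and only if*

$$\langle f,\psi\rangle<\int_\Omega|\nabla\psi|\,dx\qquad\text{for all }\psi\in N\setminus\{0\}. \tag{3.13}$$

**Proof.** We have $\mathcal K_T=z^0+T\mathcal K$, where

$$\mathcal K=\Big\{\zeta\in X:\ \langle f-m(\zeta),\psi\rangle\le\int_\Omega|\nabla\psi|\,dx\ \text{ for all }\psi\in N\Big\}.$$

The convex cone $\bigcup_{T>0}T\mathcal K$ fails to be dense exactly when some $\xi\in X\setminus\{0\}$ satisfies $(\zeta,\xi)_X\ge0$ for all $\zeta\in\mathcal K$. Since $\mathcal K+Z^\perp=\mathcal K$, such a $\xi$ has the form $(\mu\psi,\psi)$ with $\psi\in N$. By (3.5), every $\bar Y_\phi(T)$ lies in $\mathcal K_T$. Hence (2.3) and (3.7) give

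$$\inf_{\zeta\in\mathcal K}(\zeta,\xi)_X=\langle f,\psi\rangle-\int_\Omega|\nabla\psi|\,dx.$$

So such a $\xi$ exists if and only if (3.13) fails. ∎

Condition (3.13) is the analogue, for the uncontrolled part of the membrane, of Giusti's solvability condition for the prescribed mean curvature equation [9].

### 3.2 Case of terminal observations

We return to a general bounded Lipschitz stress. Let $z_d\in X$, and let $R\in\mathcal L(\mathcal U,\mathcal U)$ be symmetric and coercive. For $\varepsilon>0$ consider the cost

$$J_\varepsilon(v)=\|S(v)-z_d\|_X^2+\varepsilon(Rv,v)_{\mathcal U},\qquad v\in\mathcal U.$$

It is of the quadratic type introduced for (1.1) in [10], and it need not be convex in $v$.

**Theorem 3.5** *Assume (3.2). For each $\varepsilon>0$ the cost $J_\varepsilon$ has a minimizer in $\mathcal U$. Let $\psi_*$ be the unique minimizer in $N$ of the strictly convex functional*

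$$\frac{\mu^2}2\|\psi\|^2+\frac12|\psi|^2+T\int_\Omega h(\nabla\psi)\,dx-\langle M(z_d),\psi\rangle. \tag{3.14}$$

*Then, for any choice of minimizers $u_\varepsilon$ of $J_\varepsilon$, as $\varepsilon\to0$,*

$$S(u_\varepsilon)\to z_d+(\mu\psi_*,\psi_*)\ \text{ strongly in }X,\qquad J_\varepsilon(u_\varepsilon)\to\mu^2\|\psi_*\|^2+|\psi_*|^2.$$

**Proof.** Let $v_k\to v$ weakly in $\mathcal U$, and put $d_k=L(v_k-v)$. By maximal regularity for the heat equation, $d_k'$ is bounded in

$$L^2(0,T;D(A))\cap H^1(0,T;H)\cap C([0,T];V),$$

where $D(A)$ is the domain of $A$ in $H$. By compactness, $d_k'\to0$ in $L^2(0,T;V)\cap C([0,T];H)$. Hence $\bar d_k\to0$ in $C([0,T];X)$.

The function $y(v)+d_k$ solves (3.1) with control $v_k$ and the additional force

$$\operatorname{div}\big(G(\nabla y(v))-G(\nabla y(v)+\nabla d_k)\big),$$

which tends to zero in $L^2(0,T;V')$. By (2.6), $S(v_k)\to S(v)$ in $X$. The direct method now gives a minimizer of $J_\varepsilon$.

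Put $z_*=z_d+(\mu\psi_*,\psi_*)$. Since $h$ is convex and positively homogeneous, the optimality condition for (3.14) is

$$\langle M(z_*),\psi\rangle\le T\int_\Omega h(\nabla\psi)\,dx\quad(\psi\in N),\qquad\text{with equality for }\psi=\psi_*.$$

Thus $z_*\in\mathcal K_T$. For every $z\in\mathcal K_T$, (2.3) gives

$$(z-z_*,z_d-z_*)_X=\langle M(z)-M(z_*),\psi_*\rangle\le0.$$

Consequently

$$\|S(u_\varepsilon)-z_*\|_X^2+\|z_*-z_d\|_X^2\le\|S(u_\varepsilon)-z_d\|_X^2\le J_\varepsilon(u_\varepsilon).$$

On the other hand, Theorem 3.1 gives

$$\limsup_{\varepsilon\to0}J_\varepsilon(u_\varepsilon)\le\inf_{v\in\mathcal U}\|S(v)-z_d\|_X^2=\|z_*-z_d\|_X^2.$$

Both limits follow. ∎

For the membrane with $N=H_0^1(D)$, the functional (3.14) is, apart from the term $\frac12|\psi|^2$, that of Mosolov and Miasnikov [14] for a viscoplastic flow in a pipe of cross-section $D$. The control time plays the part of the yield stress. The target is approximately reachable exactly when this flow is at rest.

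## 4 An unbounded stress

If $G$ maps onto $\mathbf R^n$, then $h(\xi)=+\infty$ for $\xi\ne0$, and (3.3) reads $\mathcal K_T=X$. Theorem 3.1 would then assert approximate controllability in every time. This is true for $G(p)=p$, by Remark 3.1. It is false in general, even for a smooth stress whose derivative lies between two positive constants.

**Theorem 4.1** *Let $\Omega=(0,1)$, $G(p)=p+\frac12\sqrt{1+p^2}$, $f=0$, $z^0=0$ and $Bv=1_\omega v$. Suppose that $\Omega\setminus\omega$ contains an open interval $I$. Then $\mathcal R_T$ is not dense in $X$ when $T$ is sufficiently small.*

**Proof.** Fix an open interval $J$ with $\overline J\subset I$, a nonnegative $\varphi\in C_c^\infty(I)$ equal to $1$ on $J$, and a nonzero $b\in C_c^\infty(J)$. Let $T\le1$, and suppose that

$$\|S(v)-(0,b_x)\|_X\le\varepsilon\le1.$$

Below, $\|\cdot\|_1$ is the norm of $L^1(I)$, and constants are independent of $T$, $\varepsilon$ and $v$. With $y=y(v)$, put

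$$p=y_x,\qquad\sigma(t)=\int_0^tG(p)\,ds,\qquad q=\mu p+\sigma,\qquad a=\int_0^T\sqrt{1+p^2}\,dt.$$

Then $|\sigma|\le\frac32a$ and $\int_0^T|q|\,dt\le Ca$ pointwise in $x$. On $I$, (2.4) says that $q_x=y_t$. Hence $q\in H^1(0,T;L^2(I))\cap L^2(0,T;H^2(I))$, and

$$q_t-\mu q_{xx}=G(p),\qquad q(0)=0.$$

Multiply this equation by $\varphi q/\sqrt{q^2+\delta^2}$, integrate, and let $\delta\to0$. We get

$$\int_I\varphi|q(t)|\,dx\le\int_0^T\!\!\int_I\big(\mu|\varphi_{xx}||q|+\varphi|G(p)|\big)\,dx\,ds\le C\|a\|_1.$$

Since $a\le T+\mu^{-1}\int_0^T(|q|+|\sigma|)\,dt$, it follows that

$$\int_Ja\,dx\le CT(1+\|a\|_1). \tag{4.1}$$

Next, the form of $G$ gives

$$\tfrac12a=\sigma(T)-\int_0^Tp\,dt=q(T)-\mu p(T)-\frac1\mu\int_0^Tq\,dt+\frac1\mu\int_0^T\sigma\,dt.$$

On $I$, the $x$-derivatives of $q(T)$ and of $\int_0^Tq\,dt$ are $y_t(T)$ and $y(T)$, respectively. So there is a number $c$ such that

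$$\|\tfrac12a-b-c\|_1\le C(\varepsilon+T\|a\|_1). \tag{4.2}$$

For small $T$ this implies $\|a\|_1\le C(1+|c|)$. As $b$ is not constant on $J$, there is $\kappa>0$, independent of $c$, with $\int_J|b+c|\,dx\ge\kappa(1+|c|)$. Now (4.1) and (4.2) give

$$\kappa(1+|c|)\le C(\varepsilon+T)(1+|c|).$$

This is impossible when $\varepsilon$ and $T$ are small. Hence $(0,b_x)$ is not in the closure of $\mathcal R_T$ for small $T$. ∎
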